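# The Round Complexity of Attribute Inference in Federated Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), an attribute inference attack (AIA) combines a client's messages with the public part of her records to recover a sensitive attribute. Existing attacks on regression tasks weaken as the local dataset grows, and it has been unclear whether this reflects a limit of the attacks or real privacy. We answer this question for least squares regression with random features and one mini-batch gradient per round. Suppose a client has $n$ records, $d$ public features and batch size $B$, with $d\ll B\ll n$ and $d^{k-1}\ll n\ll d^k$. Up to logarithmic factors, an eavesdropper needs exactly $(n/B)^2(B/d)^k$ rounds. With fewer, no attack beats guessing from the public data. With more, a polynomial-time attack recovers almost every attribute. For an adversary who forges models with bounded predictions, the exponent $k$ becomes exactly $\lfloor k/2\rfloor+1$. The leak is caused by mini-batch sampling: with full batches, no attack succeeds in polynomially many rounds.

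## 1 Introduction

FL lets clients train a common model without sending their records to a server (McMahan et al. 2017). Their messages still depend on those records. An adversary who knows the public attributes of a record may use the messages to infer a sensitive one, such as gender or smoking status (Lyu and Chen 2021).

Diana et al. (2025) studied this threat for regression. They showed how a passive or an active adversary can approximate a client's optimal local model, and they ran an AIA on that model. In their experiments the active adversary is stronger, and every attack does worse on larger datasets. They propose such attacks as a way of measuring privacy leakage. A measurement of this kind raises the question of how much the *best* attack could learn.

We determine this for mini-batch least squares regression. Once the dataset is much larger than the model, the optimal local model and the mean gradient carry too little information for an attack. The sensitive attributes are instead encoded in the higher cumulants of the sampling noise. The dataset size determines which cumulant is needed, and each additional order costs a factor $B/d$ in rounds. Table 1 shows the resulting staircase.

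| Dataset size | Passive adversary | Active adversary |
|---|---|---|
| $d\ll n\ll d^2$ | $n^2/d^2$ | $n^2/d^2$ |
| $d^2\ll n\ll d^3$ | $n^2B/d^3$ | $n^2/d^2$ |
| $d^3\ll n\ll d^4$ | $n^2B^2/d^4$ | $n^2B/d^3$ |
| $d^{k-1}\ll n\ll d^k$ | $(n/B)^2(B/d)^k$ | $(n/B)^2(B/d)^{\lfloor k/2\rfloor+1}$ |

*Table 1: Rounds that are necessary and sufficient for attribute inference, up to logarithmic factors, when $d\ll B\ll n$ and sampling noise dominates. Here $\ll$ means smaller by a power of $d$.*

Our contributions are the following.

- We bound the information available to every adversary, including adaptive and computationally unbounded ones (Sec. 3). The proof uses an Edgeworth expansion of arbitrary order that is valid as soon as $B\ge d^{1+c}$.
- We give polynomial-time passive and active attacks that match this bound (Sec. 4).
- We obtain the exact dependence of the threshold on added Gaussian noise and on how far the adversary may move the model.

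## 2 Preliminaries

### 2.1 Federated Learning

The targeted client holds $n$ independent records $(p_i,s_i,y_i)$. The public features $p_i\in\mathbb R^d$ have i.i.d. symmetric sub-Gaussian coordinates of variance one. The sensitive attribute $s_i$ is uniform on $\{-1,1\}$ and independent of $p_i$. With $x_i=(p_i,s_i)$, the public target is
$$y_i=\theta^*\cdot x_i+\xi_i,$$
where $\xi_i\sim\mathcal N(0,1)$ is independent noise, $\theta^*=(w^*,a^*)$ has bounded norm, and $a^*\ne0$ is fixed.

For a model $\theta=(w,a)$, write
$$u_i=w\cdot p_i-y_i,\qquad r_i=u_i+as_i,\qquad g_i=r_ix_i.$$
Thus $u_i$ is public and $g_i$ is the gradient of $r_i^2/2$. In round $t$, the client receives $\theta_t=(w_t,a_t)$ and returns
$$G_t=\sum_{i=1}^n b_{it}\,g_i(\theta_t)+\sigma Z_t. \tag{1}$$
The $b_{it}$ are independent Bernoulli variables of mean $q=B/n$, and $Z_t$ is an independent standard Gaussian vector. This is FedAvg with one local step and Poisson sampling. We write $u_{it}$ and $r_{it}$ for the values at $\theta_t$, and set
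$$V=B+\sigma^2,\qquad \varepsilon=d/V.$$

We let $d\to\infty$ with $n=\lfloor d^\alpha\rfloor$, $B=d^\beta$ and $\sigma=d^\gamma$. We assume that $\alpha>1$ is not an integer, that $0\le\beta<\alpha$, and that $\max(\beta,2\gamma)>1$. The exponent $\gamma$ may be arbitrarily negative, in which case the added noise only stands in for finite precision.

**Notation.** We write $X\lesssim Y$ for $X\le Y\log^{O(1)}d$. A quantity is *polynomially small* if it is at most $d^{-c}$ for some $c>0$, and *negligible* if it is $d^{-\omega(1)}$. Constants may depend on the fixed parameters of the model. Matrices carry the operator norm, except that cumulant tensors of every order carry the Euclidean norm of their entries. The $j$-th cumulant of $b_{it}$ is $c_j=q(1+O_j(q))$.

### 2.2 Threat Model

The adversary knows the public data $\Pi=(p_i,y_i)_{i\le n}$ and the protocol, and he sees all pairs $(\theta_t,G_t)$. Each $\theta_t$ may be any function of $\Pi$, the earlier messages, and independent randomness, which includes the other clients' data.

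**Honest-but-curious adversary.** This *passive* adversary only observes the run.

**Malicious adversary.** This *active* adversary chooses the models. Like Diana et al. (2025), we are interested in interference that is hard to notice. Fix a deterministic reference vector $\bar w$ of bounded norm, known to the active adversary. For a budget $\rho\in[0,1]$, define
$$\Theta_\rho=\Big\{(w,a):\ \max_i|(w-\bar w)\cdot p_i|\le\rho,\quad \tfrac1{\log d}\le|a|\le\log d\Big\}.$$
A client who is told $\bar w$ can check this condition herself.

Our threshold is
$$T^*(\rho)=\Big(\frac nB\Big)^2\Big(\frac Vd\Big)^k\max\Big(1,\frac{\rho^2V}{d}\Big)^{-m},\qquad k=\lceil\alpha\rceil,\quad m=\Big\lfloor\frac{k-1}2\Big\rfloor. \tag{2}$$

### 2.3 Attribute Inference Attack (AIA) for FL

The accuracy of an attack is the fraction of the $s_i$ that it guesses correctly. Following Jayaraman and Evans (2022), we compare it with *imputation*, the best guess from public data alone. Here imputation has accuracy $\mathrm{acc}_0=\Pr(\xi_1\le|a^*|)<1$.

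Given $\Pi$, the $s_i$ are independent, so their mutual informations with the adversary's view sum to at most that of $s$. Pinsker's and Jensen's inequalities give
$$\mathbb E[\text{accuracy}]\le\mathrm{acc}_0+\sqrt{I(s;\text{view}\mid\Pi)/(2n)}. \tag{3}$$

**Gradient-based attacks.** Lyu and Chen (2021) search for attributes whose gradients resemble the observed updates. Li et al. (2024) study inference when a whole batch shares the sensitive value. Recent analytic attacks recover entire records by isolating them inside a neural network (Diana et al. 2026; Shariati and Meybodi 2026).

**Model-based AIA.** Given a model, this attack picks for each record the value of $s_i$ with the smaller loss. Diana et al. (2025) apply it to the reconstructed local optimum and bound its accuracy from below in terms of the training error.

**Reconstruction from moments.** Dinur and Nissim (2003) introduced linear reconstruction attacks. Kasiviswanathan et al. (2010, 2013) showed that released statistics involving $k$ public attributes at a time expose about $d^k$ secret bits. We use their observation that any sum over records is affine in a binary attribute. In our setting nobody releases such statistics, and the problem is the cost of extracting them.

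Ramesh, Murthy, and Tyagi (2019) proved a quadratic sample complexity for support recovery from second moments, analogous to the first row of Table 1. Higher cumulants are a standard tool in overcomplete independent component analysis (Goyal, Vempala, and Xiao 2014; Anandkumar, Ge, and Janzamin 2014). The principle that the first identifying moment sets the sample complexity appears in multi-reference alignment (Bandeira, Niles-Weed, and Rigollet 2020). Entropic Edgeworth expansions in fixed dimension are due to Bobkov, Chistyakov, and Götze (2013). We know of no earlier matching bounds on the number of rounds needed for attribute inference.

## 3 Limits of AIA for Least Squares Regression

We first show that a successful attack has to exploit the sampling.

**Proposition 1.** *(a) With probability $1-o(1)$, the model-based AIA has accuracy at most $\mathrm{acc}_0+o(1)$ for every linear model, including the optimal local one.*

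*(b) Suppose the client uses full batches ($q=1$), all models have norm at most $d$, and $\log T=o(n/d)$. Then every attack on $T$ rounds has expected accuracy at most $\mathrm{acc}_0+o(1)$.*

*Proof.* (a) The attack outputs $-\operatorname{sign}(au_i)$, a half-space rule in $(p_i,y_i)$. These rules have VC dimension $O(d)=o(n)$. Their empirical accuracies therefore converge uniformly to their population accuracies, which are at most $\mathrm{acc}_0$.

(b) The messages depend on $s$ only through $\sum_is_ip_i$ and $\sum_is_iy_i$. Reveal these $d+1$ numbers to precision $d^{-C}/T$, at a cost of $O(d\log(dT))=o(n)$ nats. For large $C$, the remaining uncertainty contributes at most $1/T$ nats per round through the Gaussian noise. Now apply (3). ∎

Our main lower bound concerns mini-batches. It is proved in Appendices A.2 and A.3.

**Theorem 1.** *There is a constant $C$ such that the following holds for every $\rho\in[0,1]$ and every $T$. Suppose all models lie in $\Theta_\rho$, except that the first $\log^2d$ may be any models of norm at most $d$. Then*
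$$I(s;\text{view}\mid\Pi)\le o(n)+n\,\frac{T\log^Cd}{T^*(\rho)}.$$
*In particular, if $T\le T^*(\rho)/\log^{C+1}d$, every attack has expected accuracy at most $\mathrm{acc}_0+o(1)$.*

To see where the exponents come from, give the adversary the correlations of $s$ with all monomials of degree below $k$ in the public features. This costs $o(n)$ bits. At a fixed model, it essentially determines the cumulants of order below $k$, so new information starts at order $k$. When the model varies, the cumulant of order $j$ involves monomials of degree up to $2j-1$. New information then starts at the first $j$ with $2j-1\ge k$.

## 4 Reconstructing the Sensitive Attributes in FL

### 4.1 Passive Approach

For $S\subseteq[d]$, write $p_i^S=\prod_{b\in S}p_{ib}$. Split $(u+as)^j=E_j(u,a)+sO_j(u,a)$ for $s=\pm1$, where
$$E_j=\tfrac12\big[(u+a)^j+(u-a)^j\big],\qquad O_j=\tfrac12\big[(u+a)^j-(u-a)^j\big].$$
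Let $X_t$ consist of the first $d$ coordinates of $G_t/\sqrt{\Lambda V}$, where $\Lambda$ is a sufficiently large power of $\log d$.

We compute with polynomials in $z_1,\dots,z_d$, discarding every monomial that has a repeated variable or degree above $k$. We identify a polynomial with its coefficient vector, so that $\|fg\|\le2^{k/2}\|f\|\|g\|$. In this algebra, the conditional cumulant generating function of $X_t$ is
$$K_t(s)=\sum_{j=1}^k\frac{c_j}{(\Lambda V)^{j/2}}\sum_{|S|=j}z^S\sum_i\big[E_j(u_{it},a_t)+s_iO_j(u_{it},a_t)\big]p_i^S.$$
This equals $K_t(0)+A_ts$, and the adversary knows both $K_t(0)$ and the matrix $A_t$.

Since the model changes every round, he has only one sample from each distribution. Algorithm 1 centers that sample with the cumulants predicted by his current estimate. It then takes an online Newton step (Hazan, Agarwal, and Kale 2007).

> **Algorithm 1: Cumulant-based AIA, for $k\ge3$**
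>
> 1. Over $n$ preliminary rounds, let $\hat\mu$ be the average of $\big(X_t-q(\Lambda V)^{-1/2}\sum_iu_{it}p_i\big)/a_t$.
> 2. Let $\mathcal K=\{s'\in[-1,1]^n:\|q(\Lambda V)^{-1/2}\sum_is'_ip_i-\hat\mu\|\le d^{-1/4}\}$. Pick $s^{(1)}\in\mathcal K$ and set $M_0=I$.
> 3. For the next rounds $t=1,\dots,T$:
>    - Set $Y_t=\exp\big(z\cdot X_t-K_t(s^{(t)})\big)-1$ and $M_t=M_{t-1}+A_t^\top A_t$.
>    - Let $s^{(t+1)}$ be the projection of $s^{(t)}+M_t^{-1}A_t^\top Y_t$ onto $\mathcal K$ in the norm $\|v\|_{M_t}^2=v^\top M_tv$.
> 4. Return $\operatorname{sign}(s^{(T+1)})$.

For $k=2$ we use a simpler quadratic statistic. It is given in Appendix A.4, together with the proof of the next theorem.

**Theorem 2.** *There are a constant $C$ and a polynomial-time attack with the following property. For every rule that chooses the models in $\Theta_1$, the attack observes $T^*(0)\log^Cd$ rounds and, with probability $1-o(1)$, has accuracy at least $1-5/\log d$.*

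Honest training soon has a very small budget, as we show in Appendix A.6.

**Proposition 2.** *Let $\sigma^2\le B$ and $\bar w=w^*$. Suppose at most polynomially many clients hold independent datasets as in Sec. 2.1. The server starts at $\theta_1=0$ and in each round subtracts $\eta/B$ times their average message, for a fixed $\eta\in(0,1/2]$. Over any polynomial number of rounds, with probability $1-o(1)$, all models have norm at most $d$, and those after round $\log^2d$ lie in $\Theta_\rho$ with $\rho^2\lesssim\varepsilon$.*

For this budget, $T^*(\rho)$ and $T^*(0)$ agree up to logarithmic factors. Replacing any disallowed model by $(\bar w,1)$ changes the run with probability $o(1)$, so Theorems 1 and 2 both apply.

**Corollary 1.** *In the run of Proposition 2, the best expected accuracy of an eavesdropper passes from $\mathrm{acc}_0+o(1)$ to $1-o(1)$ at $n^2B^{k-2}/d^k$ rounds, up to logarithmic factors.*

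Under secure aggregation, the sum of the messages again has the form (1), with $n$, $B$ and $\sigma^2$ replaced by their totals. The sum can be read from consecutive global models. The corollary thus applies, with these totals, to anyone who sees the global models and knows all clients' public data.

### 4.2 Active Approach

The active adversary sends
$$w_t=\bar w+\frac{\rho}{\sqrt d\,\log^2d}\,\omega_t,\qquad a_t=1, \tag{4}$$
with independent uniform $\omega_t\in\{-1,1\}^d$. If this model falls outside $\Theta_\rho$, he sends $(\bar w,1)$ instead. He processes the replies exactly as the passive adversary does.

**Theorem 3.** *There is a constant $C$ such that, for every $\rho\in[0,1]$, this attack has accuracy at least $1-5/\log d$ with probability $1-o(1)$ after $T^*(\rho)\log^Cd$ rounds.*

The proof is in Appendix A.5. By Theorem 1, adaptive choices within $\Theta_\rho$ improve on these random perturbations by at most a logarithmic factor. Taking $\rho=1$ gives the last column of Table 1.

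## 5 Discussion and Conclusions

Large datasets do protect sensitive attributes in federated least squares, for the number of rounds given by (2). Until then the protection holds against every attack and needs almost no added noise. After that it is lost for almost every record. The model-based AIA cannot detect this transition, since it stays at the level of imputation on both sides.

The formula also compares defenses. When $n\ll d^2$ and sampling noise dominates, increasing the batch size within $d\ll B\ll n$ does not move the threshold. Added noise matters only once $\sigma^2$ exceeds $B$. Limiting changes in predictions to $\sqrt{d/V}$ removes the active adversary's advantage.

Our results concern linear models, independent features and one unclipped, Poisson-sampled step per round. They do not cover reshuffled local epochs, neural networks, or persistent use of models outside $\Theta_1$. Theorem 1 bounds accuracy averaged over records and is not a differential privacy guarantee.

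## References

- Anandkumar, A.; Ge, R.; and Janzamin, M. 2014. Sample complexity analysis for learning overcomplete latent variable models through tensor methods. arXiv:1408.0553.
- Bandeira, A.; Niles-Weed, J.; and Rigollet, P. 2020. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*
- Bobkov, S.; Chistyakov, G.; and Götze, F. 2013. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.*
- Diana, F.; Marfoq, O.; Xu, C.; Neglia, G.; Giroire, F.; and Thomas, E. 2025. Attribute inference attacks for federated regression tasks. *AAAI*. arXiv:2411.12697.
- Diana, F.; Xu, C.; Nusser, A.; and Neglia, G. 2026. No more guessing: a verifiable gradient inversion attack in federated learning. arXiv:2604.15063.
- Dinur, I.; and Nissim, K. 2003. Revealing information while preserving privacy. *PODS*.
- Goyal, N.; Vempala, S.; and Xiao, Y. 2014. Fourier PCA and robust tensor decomposition. *STOC*.
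- Hazan, E.; Agarwal, A.; and Kale, S. 2007. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*
- Jayaraman, B.; and Evans, D. 2022. Are attribute inference attacks just imputation? *CCS*.
- Kasiviswanathan, S.; Rudelson, M.; Smith, A.; and Ullman, J. 2010. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. *STOC*.
- Kasiviswanathan, S.; Rudelson, M.; and Smith, A. 2013. The power of linear reconstruction attacks. *SODA*.
- Li, Z.; Lowy, A.; Liu, J.; Koike-Akino, T.; Parsons, K.; Malin, B.; and Wang, Y. 2024. Analyzing inference privacy risks through gradients in machine learning. arXiv:2408.16913.
- Lyu, L.; and Chen, C. 2021. A novel attribute reconstruction attack in federated learning. arXiv:2108.06910.
- McMahan, B.; et al. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
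- Ramesh, L.; Murthy, C.; and Tyagi, H. 2019. Sample-measurement tradeoff in support recovery under a subgaussian prior. arXiv:1912.11247.
- Shariati, S.; and Meybodi, M. A. 2026. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659.
- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vershynin, R. 2012. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.

## Appendix A: Theoretical Results

Besides standard concentration inequalities and hypercontractivity, we use two results on random matrices.

- **Matrix Chernoff** (Tropp 2012). Let $Q$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$. Then $\Pr(\|Q\|\ge x)\le N2^{-x/L}$ for $x\ge6\|\mathbb EQ\|$. If $\mathbb EQ=I$, then $\Pr(Q\not\succeq I/2)\le Ne^{-1/(8L)}$.
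- **Independent columns** (Vershynin 2012, Thm. 5.62). Let $U$ have $n\le N$ independent isotropic columns $U_i\in\mathbb R^N$ of norm $\sqrt N$. Put $\iota=N^{-1}\mathbb E\max_i\sum_{l\ne i}(U_i\cdot U_l)^2$. Then $\mathbb E\|U^\top U/N-I\|=O(\sqrt{\iota\log n/N})$.

### A.1 Regular datasets

Let $\Phi_j$ be the matrix with entries $p_i^S$, with one row for each set $S$ of size $j$ and one column for each record. Put $\bar u_i=\bar w\cdot p_i-y_i$ and $\bar s_i=\mathbb E[s_i\mid\Pi]$.

**Lemma 1.** *Fix an integer $J\ge k$. With probability $1-o(1)$ the dataset is* regular*, meaning that the following hold for all $\theta\in\Theta_1$ and all integers $0\le j,e,l,h\le J$.*

- *(R1) All of $|p_{ib}|$, $|u_i|$, $|r_i|$ and $\|\theta\|$ are $\lesssim1$, with $|p_{ib}|\le\log d$. Also $\|v\|\le2\max_i|v\cdot p_i|$ for all $v$.*
- *(R2) $\|\sum_ix_i^{\otimes j}(x_i^{\otimes j})^\top\|\lesssim d^j+nd^{\lfloor j/2\rfloor}$ and $\|\Phi_j\|^2\lesssim d^j+n$. Also $\|\sum_{i\in I}x_ix_i^\top\|\lesssim d$ whenever $|I|\le d$.*
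- *(R3) $\Phi_k^\top\Phi_k\succeq cd^kI$.*
- *(R4) At most $2n/\log d$ records have $|u_i|\le1/\log d$.*
- *(R5) $\sum_ig_ig_i^\top\succeq cnI$, and $\sum_i(1-\cos(\zeta\cdot g_i))\gtrsim n\min(1,\|\zeta\|^2)$ for $\|\zeta\|\le d^J$.*
- *(R6) If $\max_i|v\cdot p_i|\le1$, then $\|\sum_i(s_i-\bar s_i)\bar u_i^e(v\cdot p_i)^lp_i^{\otimes h}\|^2\lesssim nd^{\max(h,1)}$, in the Euclidean norm.*

*Proof.* (R1) follows from sub-Gaussian tails and $\sum_ip_ip_i^\top\succeq nI/2$.

(R2) An entry of $\mathbb E\,x^{\otimes j}(x^{\otimes j})^\top$ vanishes unless the same coordinates occur an odd number of times in its row and column indices. Each row therefore has $O(d^{\lfloor j/2\rfloor})$ nonzero entries, all bounded. The columns of $\Phi_j$ are isotropic. Matrix Chernoff, after discarding records with a coordinate above $\log d$, gives the first two bounds. For a fixed $I$, the matrix with rows $x_i$, $i\in I$, has norm at most $C\sqrt d+t$ with probability $1-2e^{-ct^2}$. A union bound over $I$ gives the third.

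(R3) Condition each $p_i$ on having all coordinates at most $\log d$ in absolute value and at least $cd$ of them above $1/2$. This excludes a negligible event, and the columns of $\Phi_k$ then have squared norm $\Omega(d^k)$. Rescale them to norm $\sqrt N$, where $N=\binom dk$. They are isotropic, by symmetry under sign changes and permutations. Given the magnitudes, the inner product of two columns is a Rademacher polynomial of degree $k$ and variance $\lesssim N$. Hypercontractivity gives $\iota\lesssim n$. Since $n/N$ is polynomially small, the result on independent columns applies.

(R4) and (R5). Boolean combinations of boundedly many half-spaces in $(x,y)$ have VC dimension $O(d)$. Their empirical frequencies are therefore uniformly within a polynomially small error of their probabilities. The Gaussian $\xi_i$ gives $\Pr(|u_i|\le t)\le t$ and $\Pr(|r_i|\le t)\le t$ for each fixed $\theta$, which proves (R4).

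Together with the Paley–Zygmund inequality, this also shows that for every $\theta$ and unit vector $\omega$, a constant fraction of records satisfy $1/2\le|\omega\cdot x_i|\le C$ and $|r_i|\ge c$. This proves the first part of (R5). By (R1), it also proves the second part when $\|\zeta\|$ is below a suitable inverse power of $\log d$. For larger $\zeta$, integrating over $\xi_i$ gives
$$\mathbb E[1-\cos(\zeta\cdot g_i)]\ge1-\mathbb E\exp\big(-(\zeta\cdot x_i)^2/2\big)\ge c\min(1,\|\zeta\|^2).$$
Apply Hoeffding's inequality on a net of $\exp(O(d\log d))$ pairs $(\zeta,\theta)$. This suffices because the Lipschitz constants are polynomial in $d$.

(R6) Condition on $\Pi$ and fix $v$. The squared norm has mean $\lesssim nd^h$. The norm is a convex function of the independent bounded variables $s_i$. By (R2), its squared Lipschitz constant is $\lesssim d^h+nd^{\lfloor h/2\rfloor}$. Talagrand's convex concentration inequality and a net of $\exp(O(d\log d))$ vectors $v$ give the uniform bound
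$$\lesssim nd^h+d\big(d^h+nd^{\lfloor h/2\rfloor}\big)\lesssim nd^{\max(h,1)}.\qquad∎$$

### A.2 A high-dimensional Edgeworth expansion

The next lemma converts closeness of cumulants into a bound on the Kullback–Leibler divergence. Let $D=d+1$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^D$.

**Lemma 2.** *For all constants $c,C,A>0$, the following holds for every sufficiently large fixed integer $J$, as $d\to\infty$. Let $n\le d^C$, $q\le1/10$ and $d^{-C}\le\varepsilon\le d^{-c}$. Let*
$$X=\mu+\sum_{i=1}^n(b_i-q)v_i+N\in\mathbb R^D,$$
*where the $b_i$ are independent Bernoulli$(q)$ variables and $N$ is an independent centered Gaussian vector with covariance at least $d^{-C}I$. Put $H_1=\mu$, $H_2=\operatorname{Cov}X-I$, and $H_j=c_j\sum_iv_i^{\otimes j}$ for $j\ge3$. Assume that*

1. *$\|H_1\|,\|H_2\|\le d^{-c}$;*
2. *$\|\sum_{i\in I}v_iv_i^\top\|\lesssim\varepsilon$ whenever $|I|\le d$;*
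3. *$-\log|\mathbb Ee^{\mathrm i\zeta\cdot X}|\gtrsim\min(\|\zeta\|^2,d/\varepsilon)$ for all $\zeta$.*

*Then:*

*(a) $\mathrm{KL}(X\,\|\,\varphi)=O\big(1+\sum_{j\le J}\|H_j\|^2\big)$.*

*(b) Let $H'_1,\dots,H'_J$ be symmetric tensors, and suppose $\|H_j\|,\|H'_j\|\le d^{-c}$ for all $j\le J$. There is a density $Q$, depending only on the $H'_j$, such that*
$$\mathrm{KL}(X\,\|\,Q)=O\Big(\sum_{j\le J}\|H_j-H'_j\|^2+d^{-A}\Big).$$

*Proof.* Let $f$ be the density of $X$. For $z\in\mathbb C^D$, with bilinear dot products, define
$$F(z)=\mathbb Ee^{z\cdot X-z\cdot z/2},\qquad H(z)=\sum_{j\le J}\langle H_j,z^{\otimes j}\rangle/j!.$$
Put $R^2=d\varepsilon^{-1/2}$ and $\tau=\varepsilon^{1/5}$. Let $\mathbb B$ be the complex ball of radius $R$, and let $\Omega=\{x\in\mathbb R^D:\|x\|^2\le d\varepsilon^{-1/4}\}$.

Write $\mathbb E_z$ for expectation over a standard complex Gaussian vector. Monomials are orthogonal under this measure, with $\mathbb E_z|z^\nu|^2=\nu!$. Hence the linear map $\mathcal H$ that sends $z^\nu$ to the Hermite polynomial $\mathrm{He}_\nu$ is an isometry into $L^2(\varphi)$. It is the inverse of the classical Bargmann transform.

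*Step 1: size of $F$.* With $t_i=z\cdot v_i$,
$$\log|F(z)|=\operatorname{Re}\big(\mu\cdot z+z^\top H_2z/2\big)+\sum_i\psi_0(t_i),$$
where $\psi_0(t)=\log|\mathbb Ee^{t(b-q)}|-\operatorname{Re}(c_2t^2/2)$. Hoeffding's lemma gives $\psi_0(t)\le|t|^2$. On $|t|\le1$, the function $\log\mathbb Ee^{t(b-q)}$ is analytic and $O(q)$.

Take a smooth cutoff $0\le\chi\le1$, supported in $|t|<1$ and equal to one on $|t|\le1/2$. Then $\psi=\chi\psi_0+(1-\chi)|t|^2$ dominates $\psi_0$. Its real Hessian is $O(q|t|)$ for $|t|\le1/2$ and $O(1)$ everywhere. Replacing $\psi_0$ by $\psi$ above defines a smooth function $h\ge\log|F|$.

For $z\in\mathbb B$, fewer than $d$ indices have $|t_i|>\tau$. Otherwise assumption 2 would give $d\tau^2\lesssim\varepsilon R^2$, which is false. These indices contribute $\lesssim\varepsilon$ to the Hessian of $h$. The others contribute $O(\tau)$, since $c_2\sum_iv_iv_i^\top\preceq\operatorname{Cov}X$. So on $\mathbb B$ the Hessian has norm at most some polynomially small $\delta$. Taking $\delta\ge\|\mu\|$ and using $h(0)=0$, we get
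$$|F|\le e^{\delta R^2}\quad\text{on }\mathbb B. \tag{5}$$

Let $\mathcal G$ be the set of $z\in\mathbb B$ with all $|t_i|\le\tau$. Its complement has negligible Gaussian measure, because $\|v_i\|^2\lesssim\varepsilon$. Take $J\ge2A/c$ so large that $n\tau^J\le d^{-A}$. On $\mathcal G$, the cumulant series gives $F=\exp(H+O(d^{-A}))$, and both $h-\operatorname{Re}H$ and its gradient are $O(d^{-A})$.

By Markov's inequality, there is a subset of $\mathcal G$ of measure at least $1/2$ on which $|h|$ and $\|\nabla h\|$ are at most $K=O(1+\sum_{j\le J}\|H_j\|)$. Let $\Delta(z)$ be the distance to this subset. Taylor's formula on the convex set $\mathbb B$ gives $h\le K+K\Delta+\delta\Delta^2/2$. Gaussian isoperimetry gives $\Pr(\Delta>x)\le e^{-x^2}$. Therefore
$$\mathbb E_z\big[|F|^4\mathbf 1_{\mathbb B}\big]\le e^{O(K^2)}. \tag{6}$$

*Step 2: Fourier inversion.* Let $M=\lfloor R^2/10\rfloor$. Let $F_{\le M}$ be the Taylor polynomial of $F$ of degree $M$, and put $L=\mathcal HF_{\le M}$. The Fourier transforms of $f$ and $\varphi L$ are $e^{-\|\zeta\|^2/2}F(\mathrm i\zeta)$ and $e^{-\|\zeta\|^2/2}F_{\le M}(\mathrm i\zeta)$.

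By (5) and Cauchy's estimate, the homogeneous part of $F$ of degree $j$ is at most $e^{\delta R^2}(\|z\|/R)^j$ in modulus. We obtain three bounds.

- For $\|\zeta\|\le R/2$, the two transforms differ by at most $e^{\delta R^2}2^{-M}$.
- For $\|\zeta\|>R/2$, the transform of $\varphi L$ is at most $(M+1)e^{\delta R^2-0.4\|\zeta\|^2}$, because $\max(1,x)\le e^{x^2}$.
- For $\|\zeta\|>R/2$, the transform of $f$ is at most $\exp(-R^2/\log^{O(1)}d-d^{-C}\|\zeta\|^2/4)$. This is the geometric mean of assumption 3 and the bound supplied by $N$.

Integration costs a factor $\exp(O(d\log d))$, so $\|f-\varphi L\|_\infty\le\exp(-R^2/\log^{O(1)}d)$. On $\Omega$ we have $\varphi\ge\exp(-O(d\varepsilon^{-1/4}))$. Hence
$$f/\varphi-L\ \text{ is uniformly negligible on }\Omega. \tag{7}$$

*Step 3: two auxiliary bounds.* For every entire function $\Psi$,
$$\mathbb E_z|\Psi_{\le M}|^2\le2\,\mathbb E_z\big[|\Psi|^2\mathbf 1_{\mathbb B}\big]. \tag{8}$$
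Indeed, the homogeneous parts $\Psi_j$ are orthogonal on each sphere. Under the Gaussian measure weighted by $|\Psi_j|^2$, the variable $\|z\|^2$ has a Gamma law of mean $D+j$. For $j\le M$ this is at most $R^2/2$, so at least half the mass lies in $\mathbb B$.

Next, Bernstein's inequality in each coordinate shows that $\Pr(X\notin\Omega)$ is negligible. For any density $Q\ge\varphi/4$, the Gaussian part of $X$ ensures $\log(f/Q)\le d^{O(1)}+\|x\|^2$. By Cauchy–Schwarz, the contribution of $\Omega^c$ to $\mathrm{KL}(X\|Q)$ is at most a negligible amount.

*Step 4: conclusion.* Equations (6)–(8) give $\int_\Omega f^2/\varphi\le e^{O(K^2)}$. Jensen's inequality then proves (a).

For (b), we have $K=O(1)$. Let $P=\sum_{l\le J}H^l/l!$, and define $P'$ from the $H'_j$ in the same way. By hypercontractivity, $|H|\le d^{-c/2}$ outside a negligible set. Thus $|F-P|=O(d^{-A})$ outside a negligible set, and (6) gives $\mathbb E_z[|F-P|^2\mathbf 1_{\mathbb B}]=O(d^{-A})$. By (7) and (8),
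$$\int_\Omega(f/\varphi-\mathcal HP)^2\varphi=O(d^{-A}).$$
The $L^p$ norms of polynomials of bounded degree are comparable for fixed $p$. Factoring $H^l-H'^l$ therefore gives
$$\|\mathcal HP-\mathcal HP'\|_{L^2(\varphi)}^2=\mathbb E_z|P-P'|^2=O\Big(\sum_{j\le J}\|H_j-H'_j\|^2\Big).$$

Let $Q$ be the density proportional to $\varphi\max(\mathcal HP',1/2)$. The polynomial $\mathcal HP'$ has bounded degree, mean one and polynomially small variance. By hypercontractivity, $Q/\varphi-\mathcal HP'$ is negligible in $L^2(\varphi)$. Moreover $Q\ge\varphi/4$, and $Q(\Omega^c)$ is negligible. Finally, $\log x\le x-1$ yields
$$\int_\Omega f\log\frac fQ\le\int_\Omega\frac{(f-Q)^2}{Q}+Q(\Omega^c)\le4\int_\Omega\Big(\frac f\varphi-\frac Q\varphi\Big)^2\varphi+Q(\Omega^c).$$
Combining the last three displays proves (b). ∎

### A.3 Proof of Theorem 1

Write $T^*=T^*(\rho)$ and $\lambda=nq^2\varepsilon^2$. Since $k-m\ge2$ and $B\le V$,
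$$n/T^*\le\lambda\le d^2/n. \tag{9}$$
Choose $A$ with $d^{-A}\le n/T^*(0)$, and take $J$ large. The constants $c,C$ with which we verify the assumptions of Lemma 2 do not depend on $J$.

*Side information.* We give the adversary a variable $\Xi$. If the dataset is not regular, $\Xi$ says so and reveals $s$. Otherwise it lists the entries of
$$\sum_is_i\bar u_i^{\,e}p_i^{\otimes h},\qquad 0\le e,h\le k-1,$$
rounded to multiples of $d^{-C'}$ for a large constant $C'$. Then $H(\Xi\mid\Pi)\le o(n)+O(d^{k-1}\log d)=o(n)$.

By the chain rule, it remains to bound the information in each $G_t$ given $\Pi$, $\Xi$, the external randomness and the past. This conditioning fixes $\theta_t$. In the irregular case there is nothing left to learn. In the regular case, each of the first $\log^2d$ rounds carries $O(d\log d)$ nats by the Gaussian channel bound, for a total of $o(n)$.

For a later round, fix a regular $s'$ consistent with $(\Pi,\Xi)$. Let $P_s$ be the law of $G_t/\sqrt V$ under $s$. Mutual information is at most the average divergence to any fixed reference law. It therefore suffices to construct $Q$ from $\Pi$, $s'$ and $\theta_t$ such that
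$$\mathrm{KL}(P_s\,\|\,Q)\lesssim n/T^* \tag{10}$$
for every regular $s$ consistent with $(\Pi,\Xi)$.

*Differences of cumulants.* Let $\Delta_j$ be the norm of the difference between the $j$-th cumulants of $P_s$ and $P_{s'}$. Apart from the common Gaussian term, that cumulant is $c_jV^{-j/2}\sum_ig_i^{\otimes j}$.

Put $v=w_t-\bar w$. Up to the order of its modes, each block of $g_i^{\otimes j}$ has the form
$$(\bar u_i+v\cdot p_i+a_ts_i)^j\,s_i^{\,j-h}\,p_i^{\otimes h},\qquad h\le j.$$
Expand this using $s_i^2=1$. Each block of the difference of the two sums $\sum_ig_i^{\otimes j}$ becomes a combination, with coefficients $\lesssim1$, of boundedly many tensors
$$\Gamma_{e,l,h}=\sum_i(s_i-s'_i)\,\bar u_i^{\,e}(v\cdot p_i)^lp_i^{\otimes h},\qquad e,l,h\le j.$$
The term with $l=h=j$ does not involve $s_i$ and cancels, so $l+h\le2j-1$. By (R6), applied to both $s$ and $s'$, and by homogeneity in $v$, we have $\|\Gamma_{e,l,h}\|^2\lesssim\rho^{2l}nd^j$. There are three cases.

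- If $j\ge k$, then $\Delta_j^2\lesssim nq^2\varepsilon^j\le n/T^*$.
- If $j<k$ and $l+h<k$, then $\Gamma_{e,l,h}$ is a contraction with $v^{\otimes l}$ of a difference of tensors recorded in $\Xi$. It contributes at most $d^{-A}$ to $\Delta_j^2$ when $C'$ is large.
- If $j<k$ and $l+h\ge k$, then $l\ge k-j$. Also $2j-1\ge k$, so $k-j\le m$. The contribution is $\lesssim nq^2\varepsilon^j\rho^{2(k-j)}=nq^2\varepsilon^k(\rho^2/\varepsilon)^{k-j}\le n/T^*$.

Hence
$$\sum_{j\le J}\Delta_j^2\lesssim n/T^*. \tag{11}$$

*Assumptions of Lemma 2.* By (R1), (R2) and (R5), the covariances of $P_s$ and $P_{s'}$ have eigenvalues between a positive constant and $\log^{O(1)}d$. Whitening with either one changes our bounds only by logarithmic factors. Assumption 2 follows from (R1) and (R2).

For assumption 3, the identity $|1-q+qe^{\mathrm ix}|^2=1-2c_2(1-\cos x)$ gives
$$-\log\big|\mathbb Ee^{\mathrm i\zeta\cdot G_t/\sqrt V}\big|\ge c_2\sum_i\Big(1-\cos\frac{\zeta\cdot g_i}{\sqrt V}\Big)+\frac{\sigma^2\|\zeta\|^2}{2V}\gtrsim\min(\|\zeta\|^2,V).$$
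In the last step, the Gaussian term suffices if $\sigma^2\ge V/2$ or $\|\zeta\|>d^J\sqrt V$. Otherwise $B\ge V/2$ and (R5) applies.

Finally, for $3\le j\le J$, (R2) bounds the squared norm of the $j$-th cumulant of either law by
$$\lesssim q^2V^{-j}n\big(d^j+nd^{\lfloor j/2\rfloor}\big)\le\varepsilon(\lambda+1). \tag{12}$$
Here we used $qn\le V$ and $\lfloor j/2\rfloor\le j-2$.

*Conclusion.* Up to constants, $\lambda$ is a fixed power of $d$. Suppose first that it is polynomially small, which by (9) is always so when $k\ge3$. Center and whiten both laws with the mean and covariance of $P_{s'}$, and let $H_j,H'_j$ be the resulting tensors. They are polynomially small by (9), (11) and (12). Lemma 2(b) and (11) give (10).

Otherwise $k=2$ and $n/T^*=\lambda=\Omega(1)$. Let $\mathcal N_s$ be the Gaussian law with the mean and covariance of $P_s$, and take $Q=\mathcal N_{s'}$. The log-ratio of two Gaussian densities is quadratic, so
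$$\mathrm{KL}(P_s\|Q)=\mathrm{KL}(P_s\|\mathcal N_s)+\mathrm{KL}(\mathcal N_s\|\mathcal N_{s'}).$$
The first term is $\lesssim1+\varepsilon\lambda$ by Lemma 2(a) and (12). The second is $\lesssim\Delta_1^2+\Delta_2^2$ by the Gaussian formula and the eigenvalue bounds. This proves (10). ∎

### A.4 Proof of Theorem 2

We condition on a regular dataset and first bound the noise in the attack's statistics.

**Lemma 3.** *Fix $\theta\in\Theta_1$. Let $X$ consist of the first $d$ coordinates of $G/\sqrt V$, and let $K(z)=\log\mathbb Ee^{z\cdot X}$. Let $W_S$ be the coefficient of $z^S$ in $e^{z\cdot X-K(z)}$. For $1\le j\le k$, the vector $(W_S)_{|S|=j}$ is centered, and its covariance matrix has operator norm $\lesssim1$.*

*Proof.* Centering is immediate. We also have
$$\mathbb E\big[e^{z\cdot X-K(z)}e^{z'\cdot X-K(z')}\big]=e^{K(z+z')-K(z)-K(z')}.$$
Thus $\mathbb EW_SW_{S'}$ is a sum of products of joint cumulants, over partitions of $S\sqcup S'$ in which every block meets both sets. List each set in increasing order. The covariance is then a submatrix of a sum of boundedly many Kronecker products, with rows and columns permuted. The factors are
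$$c_{h+h'}V^{-(h+h')/2}\sum_ir_i^{h+h'}p_i^{\otimes h}(p_i^{\otimes h'})^\top,\qquad 1\le h,h'\le j,$$
with $(\sigma^2/V)I$ added when $h=h'=1$. Each factor has norm $\lesssim1$ by (R1) and (R2), because $qV^{-h}(d^h+nd^{\lfloor h/2\rfloor})\le2$. ∎

**The case $k\ge3$.** Let $A_t^{(j)}$ be the block of $A_t$ of degree $j$. It equals $c_j(\Lambda V)^{-j/2}\Phi_j\operatorname{diag}(O_j(u_{it},a_t))$. By (R1), (R2) and (9),
$$\|A_t^{(1)}\|^2\lesssim\Lambda^{-1},\qquad n\|A_t^{(j)}\|^2\lesssim\Lambda^{-j}\big(nq^2\varepsilon^j+B^2/V^j\big)\lesssim\Lambda^{-2}\quad(j\ge2).$$
Fix $\Lambda$ large enough that these quantities are $o(1)$, and that the covariances in Lemma 3 are $o(1)$ after rescaling $X$ by $\Lambda^{-1/2}$.

The preliminary stage uses $n\le T^*(\rho)$ rounds, for every $\rho$. Its error is an average of martingale differences and has mean square $\lesssim d/n\le1/d$. Hence $s\in\mathcal K$ with probability $1-o(1)$. Condition on such an outcome.

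Put $\delta_t=s-s^{(t)}$ and $e_t=A_t\delta_t$. Then $\|e_t\|=o(1)$ in every round: the definition of $\mathcal K$ controls degree one, and the last display controls the other degrees. We have
$$Y_t+1=\exp\big(z\cdot X_t-K_t(s)\big)\exp(e_t).$$
Given the past and $\theta_t$, it follows that $\mathbb EY_t=e_t+O(\|e_t\|^2)$. Lemma 3 gives $\operatorname{Cov}Y_t\preceq I$.

Let $P_t=A_tM_t^{-1}A_t^\top$, so that $\|P_t\|=o(1)$. Projection onto $\mathcal K$ does not increase the distance to $s$, and therefore
$$\|\delta_{t+1}\|_{M_t}^2\le\|\delta_t\|_{M_{t-1}}^2+\|e_t\|^2-2\langle e_t,Y_t\rangle+Y_t^\top P_tY_t.$$
The last three terms have conditional expectation at most $-(1-o(1))\|e_t\|^2+\operatorname{tr}P_t$. Concavity of $\log\det$ gives $\operatorname{tr}P_t\le\log\det M_t-\log\det M_{t-1}$. Summing over $t$,
$$\mathbb E\|\delta_{T+1}\|_{M_T}^2\le4n+n\log(1+T). \tag{13}$$

Write $\delta=\delta_{T+1}$, and suppose more than $3n/\log d$ output signs are wrong. Each wrong coordinate has $|\delta_i|\ge1$. By (R4), in every round at least $n/\log d$ of these records have $|u_{it}|>1/\log d$. All terms of $O_k(u,a)=\sum_{l\text{ odd}}\binom klu^{k-l}a^l$ have the same sign, so $|O_k(u_{it},a_t)|\gtrsim1$ for those records. By (R3),
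$$\|\delta\|_{M_T}^2\ge\sum_t\|A_t^{(k)}\delta\|^2\gtrsim q^2\varepsilon^k\sum_{t,i}O_k(u_{it},a_t)^2\delta_i^2\gtrsim\frac{nT}{T^*(0)}.$$
By (13) and Markov's inequality, this has probability $o(1)$ when $T/T^*(0)$ is a large enough power of $\log d$.

**The case $k=2$.** Let $G_t^p$ denote the first $d$ coordinates of $G_t$. The adversary computes
$$U_t=\frac{G_t^p-q\sum_iu_{it}p_i}{a_t\sqrt V}=\frac q{\sqrt V}\sum_is_ip_i+N_t,$$
where the $N_t$ are martingale differences. By (R3), the rows of the pseudo-inverse of $\Phi_2$ give strictly upper triangular matrices $C_i$ with $p_l^\top C_ip_l=\mathbf 1\{i=l\}$ and $\|C_i\|_F^2=O(d^{-2})$.

For $t\equiv2\pmod3$, put $h_{it}=u_{it}/a_t$ and
$$R_{it}=(U_t-U_{t-1})^\top C_i(U_t-U_{t+1}).$$
The unknown mean cancels in both differences. Given the past and $\theta_t$,
$$\mathbb ER_{it}=\frac{c_2r_{it}^2}{a_t^2V}=\frac{c_2}V\big(h_{it}^2+2s_ih_{it}+1\big).$$
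Apply Lemma 3 with $j=2$ to $N_t^\top C_iN_t$, and with $j=1$, conditionally, to the three bilinear terms. The deviation of $R_{it}$ from this conditional mean then has second moment $\lesssim d^{-2}$. Deviations for different such $t$ are orthogonal.

The attack outputs the sign of
$$\sum_th_{it}\big(VR_{it}/c_2-h_{it}^2-1\big)=2s_i\sum_th_{it}^2+\text{noise}.$$
The noise has second moment $\lesssim TV^2/(q^2d^2)=TT^*(0)$. By (R4), all but $4n/\log d$ records have $|u_{it}|>1/\log d$ in at least half of these rounds, and for them $\sum_th_{it}^2\gtrsim T$. The noise of any given record reaches this level with probability $\lesssim T^*(0)/T$. Markov's inequality for the number of such records completes the proof. ∎

### A.5 Proof of Theorem 3

If $m=0$ or $\rho^2\le\varepsilon$, Theorem 2 applies. Otherwise $k\ge3$, and (13) still holds, so we only need a stronger lower bound on $M_T$.

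Put $j=k-m$, so that $j-m\in\{1,2\}$, and $\nu=\rho/(\sqrt d\log^2d)$. By Hoeffding's inequality, the model (4) leaves $\Theta_\rho$ with negligible probability. All matrices involved are polynomially bounded, so the replacement rule changes $\bar A=\mathbb EA_t^\top A_t$ negligibly. We ignore it when bounding $\bar A$ from below.

We have $O_j(u,1)=ju^{j-1}$ plus terms of degree at most $j-3<m$. Consider the Fourier–Walsh expansion of $O_j(\bar u_i+\nu\,\omega\cdot p_i,1)$ as a function of $\omega$. For $|S|=m$, the coefficient of $\omega^S$ is
$$j\binom{j-1}m\,m!\;\nu^m\,\bar u_i^{\,j-1-m}\,p_i^S.$$
Indeed, powers of $\omega\cdot p_i$ below $m$ do not contribute, and the power $m+1$ has the wrong parity.

For any $\delta\in\mathbb R^n$, Parseval's identity applied to the block of degree $j$ gives
$$\delta^\top\bar A\delta\gtrsim q^2V^{-j}\nu^{2m}\sum_{|S|=m}\sum_{|S'|=j}\Big(\sum_i\delta_i\,\bar u_i^{\,j-1-m}p_i^Sp_i^{S'}\Big)^2.$$
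Every set of size $k$ is a disjoint union of some such $S$ and $S'$. By (R3),
$$\delta^\top\bar A\delta\gtrsim q^2\varepsilon^j\rho^{2m}\sum_i\bar u_i^{\,2(j-1-m)}\delta_i^2=\frac1{T^*(\rho)}\sum_i\bar u_i^{\,2(j-1-m)}\delta_i^2. \tag{14}$$

Let $\ell=\lceil\log^2d\rceil$ and $N=T\bar A+\ell I$. Apply matrix Chernoff to the matrices $N^{-1/2}A_t^\top A_tN^{-1/2}$ together with $\ell$ copies of $N^{-1}$. Each has norm at most $1/\ell$, and their expectations sum to $I$. With probability $1-o(1)$, we obtain $M_T\succeq T\bar A/(2\ell)$.

If more than $3n/\log d$ signs are wrong, (14) and (R4) now give $\|\delta_{T+1}\|_{M_T}^2\gtrsim nT/T^*(\rho)$. We conclude from (13) as before. ∎

### A.6 Proof of Proposition 2

Pool all $N$ records. Let $\Sigma=N^{-1}\sum_lx_lx_l^\top$, and let $\theta^\circ$ be the pooled least squares solution. With probability $1-o(1)$, the eigenvalues of $\Sigma$ lie in $[1/2,2]$ and all $\|x_l\|\lesssim\sqrt d$. In particular $\|I-\eta\Sigma\|\le1-\eta/2$.

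Use the norm $|(w,a)|_*=|a|+\max_l|w\cdot p_l|$, which dominates a constant multiple of the Euclidean norm. Given the features, $\theta^\circ-\theta^*$ is centered Gaussian with covariance $\Sigma^{-1}/N$. So, with probability $1-o(1)$, we have $|\theta^\circ-\theta^*|_*\lesssim\sqrt{d/N}\lesssim\sqrt\varepsilon$, and all residuals at $\theta^\circ$ are $\lesssim1$.

Condition on such data and put $D_t=|\theta_t-\theta^\circ|_*$. The iteration is
$$\theta_{t+1}-\theta^\circ=(I-\eta\Sigma)(\theta_t-\theta^\circ)-\eta\,\mathcal E_t,$$
where $\mathcal E_t$ is the centered sum of the messages divided by $qN\ge B$. The residuals at $\theta_t$ are $\lesssim1+D_t$. Since $\sigma^2\le B$ and $d\le B$, Bernstein's inequality gives, for each fixed vector $z$,
$$|z\cdot\mathcal E_t|\lesssim(1+D_t)\|z\|/\sqrt B,$$
except with negligible conditional probability.

Take a union bound over the rounds and over the polynomially many vectors $(I-\eta\Sigma)^\tau(p_l,0)$ and $(I-\eta\Sigma)^\tau(0,1)$. Unrolling the iteration gives
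$$D_t\lesssim\sqrt d\,(1-\eta/2)^t+\sqrt\varepsilon\sum_{\tau<t}(1-\eta/2)^{t-1-\tau}(1+D_\tau).$$
Because $\varepsilon$ is polynomially small, induction yields $D_t\lesssim\sqrt d\,(1-\eta/4)^t+\sqrt\varepsilon$. Thus $\|\theta_t\|\le d$ in every round, and $|\theta_t-\theta^*|_*\lesssim\sqrt\varepsilon$ for $t>\log^2d$. As $a^*\neq0$ is fixed, these later models lie in $\Theta_\rho$ with $\rho^2\lesssim\varepsilon$. ∎
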